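# Inexact Newton regularizations with uniformly convex penalties: a short convergence proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Margotti, Pauleti and Rieder proved that the inexact Newton method `REGINN` with a uniformly convex penalty converges for exact data and is a regularization method for noisy data. They work in a reflexive Banach space, under the tangential cone condition and generic assumptions on the inner iteration. We derive both statements from one short weak-limit argument, in which iterates are labelled by residual level instead of iteration number. It needs no Cauchy estimate for the iterates and no distinction between bounded and unbounded stopping indices. For exact data, their descent assumption is needed for one solution only. For noisy data we use their stability assumption and, when the solution is not unique, read the descent assumption as holding for every solution. An example shows that the regularization statement fails under the one-solution reading.

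*Key words and phrases.* Ill-posed problems, inexact Newton methods, discrepancy principle, Bregman distances, weak compactness.

## 1. Introduction

Consider a nonlinear ill-posed equation

$$F(x)=y, \tag{1}$$

with $F\colon \mathcal D(F)\subseteq X\to Y$ acting between real Banach spaces. In place of $y$ we are given $y^\delta$ and a number $\delta\ge0$ such that

$$\|y-y^\delta\|\le\delta . \tag{2}$$

The algorithm `REGINN` of Rieder [12], which builds on work of Hanke [4], computes Newton corrections by a truncated inner iteration. Lechleiter and Rieder [8] analysed it in Hilbert spaces under generic hypotheses on that iteration, and Jin [6] introduced nonsmooth convex penalties into its Landweber version. Margotti, Pauleti and Rieder [10] treated generic inner iterations with uniformly convex penalties. Their main result consists of convergence for exact data [10, Thm. 4.6] and the regularization property [10, Thm. 4.10], with the limit identified in [10, Cors. 4.7 and 4.11].

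Their proof follows the scheme of Hanke, Neubauer and Scherzer [5], which remains in use; see [3] for a recent instance. One shows that the noise-free iterates, or a subsequence of them, form a Cauchy sequence. One then approximates a noise-free run by noisy runs. Finally, one treats bounded and unbounded stopping indices separately. For the unbounded case, [10] refers to [9]. Jin and Wang [7, Prop. 3.6] turned the first step into a general criterion. Clason and Nhu [1] replaced continuous dependence on the data by compactness, which leads them to a perturbed limit iteration and a second Cauchy argument. Compactness is also used for the Landweber method by Real and Jin [11].

**Main contributions of this work.** We replace this scheme by a single statement, Proposition 4.3. In a sequence of runs, we look at the first iterate of each run whose residual is below a given level. We let the level tend to zero slowly and take a weak limit. Lower semicontinuity then shows that the convergence holds in the Bregman distance. A constant sequence of runs gives the theorem for exact data (Theorem 4.4), and a sequence of noisy runs gives the regularization property (Theorem 4.6). Stability enters only through a number of steps that is bounded in advance. Apart from the textbook facts in Section 2, these proofs cite nothing.

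Several ingredients are known. The descent estimate in Theorem 4.1 is that of [10]. Lemma 4.2 is a form of the estimate in [7, (3.13)] and [10, (33)], which goes back to [5], as does the use of iterates with smallest residual. Upgrading weak convergence by lower semicontinuity is familiar from Tikhonov regularization [2] and from Browder's condition $(S_+)$ for monotone operators. Our contribution is the choice of levels that lets this device act on a whole sequence of runs at once.

We use the hypotheses of [10], omitting the smoothness of $Y$, the uniform bound on $F'$ and the unboundedness of the domain of the penalty. One hypothesis needs a comment. The descent assumption in [10] is written for a solution $x^\star$, but the proof of [10, Thm. 4.6] also applies it to the limit of the iteration. We assume it for all solutions only in Theorem 4.6. Example A.1 shows that this theorem would be false if it were assumed for $x^\star$ alone. We do not discuss the Tikhonov–Phillips inner iteration, which lies outside the generic framework of [10].

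Sections 2 and 3 fix the notation and the algorithm, and Section 4 contains the whole proof. Section 5 and Appendix A comment on the hypotheses and are not used in Section 4.

## 2. Convex functionals and Bregman distances

Throughout, $X$ is reflexive and $f\colon X\to(-\infty,\infty]$ is proper, lower semicontinuous and uniformly convex. Thus its modulus of convexity

$$\varphi(t):=\inf\left\{\frac{\lambda f(z)+(1-\lambda)f(x)-f(\lambda z+(1-\lambda)x)}{\lambda(1-\lambda)}\;\middle|\;\begin{array}{c}x,z\in\operatorname{Dom}(f),\ \|z-x\|\ge t,\\ 0<\lambda<1\end{array}\right\}$$

is non-decreasing, and positive for $t>0$. For $\xi\in\partial f(x)$ the *Bregman distance* is

$$\Delta_\xi(z,x):=f(z)-f(x)-\langle\xi,z-x\rangle .$$

For $z\in\operatorname{Dom}(f)$, the subgradient inequality bounds the quotient above by $\Delta_\xi(z,x)/(1-\lambda)$. Letting $\lambda\to0$ gives

$$\varphi(\|z-x\|)\le\Delta_\xi(z,x). \tag{3}$$

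Convergence in the Bregman distance therefore implies convergence in norm. Directly from the definition,

$$\Delta_\xi(z,x)-\Delta_\xi(z',x)=f(z)-f(z')-\langle\xi,z-z'\rangle\qquad\text{for } z,z'\in\operatorname{Dom}(f). \tag{4}$$

We use the following textbook facts.

- The functional $f$ is weakly lower semicontinuous, and closed balls in $X$ are weakly sequentially compact.
- If $u_i\rightharpoonup z$ and $(\zeta_i)$ lies in a norm-compact subset of $X^*$, then $\langle\zeta_i,u_i-z\rangle\to0$.
- The conjugate $f^*$ has a continuous Fréchet derivative $\nabla f^*\colon X^*\to X$, and $x=\nabla f^*(\xi)$ if and only if $\xi\in\partial f(x)$; see [13, Thm. 3.5.10].

We fix $r>1$. For $v\in Y$, we write $J_r(v)$ for any element of $Y^*$ with $\langle J_r(v),v\rangle=\|v\|^r$ and $\|J_r(v)\|=\|v\|^{r-1}$.

## 3. The method REGINN

Fix $x_0\in X$, $\xi_0\in\partial f(x_0)$ and $\tau>1$, independently of the data. Given the outer iterates $x_n$ and $\xi_n$, put

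$$A_n:=F'(x_n),\qquad b_n:=y^\delta-F(x_n).$$

If $\|b_n\|\le\tau\delta$, the algorithm stops and $n_\delta:=n$. Otherwise it chooses $\mu_n\in(0,1)$ and $k_{\max,n}\in\{1,2,\dots,\infty\}$ and starts an inner iteration at $(x_{n,0},\xi_{n,0}):=(x_n,\xi_n)$. *Step $(n,k)$* is

$$\xi_{n,k+1}:=\xi_{n,k}-\lambda_{n,k}\,\omega_{n,k},\qquad x_{n,k+1}:=\nabla f^*(\xi_{n,k+1}),$$

where the inner method supplies $\lambda_{n,k}>0$ and $\omega_{n,k}\in X^*$. Write

$$R_{n,k}:=\|A_n(x_{n,k}-x_n)-b_n\| .$$

The inner iteration ends at the first $k=k_n\geq1$ with $R_{n,k}<\mu_n\|b_n\|$ or $k=k_{\max,n}$. Then $(x_{n+1},\xi_{n+1}):=(x_{n,k_n},\xi_{n,k_n})$.

We call an execution of this algorithm a *run*, and an *exact run* if $\delta=0$. Since $R_{n,0}=\|b_n\|$, every step $(n,k)$ that is performed satisfies

$$\|b_n\|>\tau\delta\qquad\text{and}\qquad R_{n,k}\ge\mu_n\|b_n\| . \tag{5}$$

Bregman distances to an iterate are always taken with the corresponding dual iterate, which we drop from the notation.

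## 4. Convergence analysis

The assumptions are numbered as in [10].

**Assumption 1.** The operator $F$ is continuously Fréchet differentiable on an open ball $B:=B_\rho(x_0)\subseteq\mathcal D(F)$. For some $\eta\in[0,1)$ it satisfies the tangential cone condition

$$\|F(x)-F(z)-F'(z)(x-z)\|\le\eta\|F(x)-F(z)\|\qquad\text{for }x,z\in B. \tag{6}$$

Equation (1) has a solution $x^\star$ with $\Delta(x^\star,x_0)<\varphi(\rho/2)$.

We put

$$S:=\{z\in B\mid F(z)=y\},\qquad K:=\{x\in X\mid\|x-x^\star\|\le\rho/2\},\qquad D_n:=\Delta(x^\star,x_n).$$

By (3), $\|x^\star-x_0\|<\rho/2$, so $x_0\in K\subseteq B$. Condition (6) has two immediate consequences: for $x,z,x_n\in B$,

$$(1-\eta)\|F(x)-F(z)\|\le\|F'(z)(x-z)\|\le(1+\eta)\|F(x)-F(z)\| \tag{7}$$

and

$$\|A_n(x-x_n)-b_n\|\le\eta\|b_n\|+(1+\eta)\|F(x)-y^\delta\| . \tag{8}$$

**Assumption 2.** There is $c_0\in(0,1)$ such that every step $(n,k)$ has a nonzero vector $v_{n,k}\in Y$ for which, with $w_{n,k}:=\lambda_{n,k}\|v_{n,k}\|^{r-1}$ and $z=x^\star$,

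$$\Delta(z,x_{n,k+1})-\Delta(z,x_{n,k})\le w_{n,k}\big(\|A_n(z-x_n)-b_n\|-c_0R_{n,k}\big). \tag{9}$$

We say that Assumption 2 holds *for all solutions* if (9) holds for every $z\in S\cap\operatorname{Dom}(f)$.

**Assumption 3.** There is a non-decreasing function $h\colon(0,\infty)\to(0,\infty)$ such that $w_{n,k}\ge h(R_{n,k})$ in every step.

The function $h$, the constant $c_0$ and the constant $c_1$ below belong to the inner method and are the same for all runs; see also Remark A.2. As in [10], the parameters are always chosen so that

$$c_0^{-1}\Big(\eta+\frac{1+\eta}{\tau}\Big)<\mu<\mu_n<1$$

for a fixed number $\mu$, called $\mu_{\min}$ there. This is possible exactly when $\eta<c_0$ and $\tau>(1+\eta)/(c_0-\eta)$. It gives

$$\kappa:=c_0-\mu^{-1}\Big(\eta+\frac{1+\eta}{\tau}\Big)>0 .$$

**Theorem 4.1 (Descent and termination).** *Under Assumptions 1–3, every run is well defined and stays in $K$. For $z=x^\star$, and for any other $z\in S\cap\operatorname{Dom}(f)$ satisfying (9),*

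$$\kappa\,w_{n,k}R_{n,k}\le\Delta(z,x_{n,k})-\Delta(z,x_{n,k+1}). \tag{10}$$

*For each $t>0$, a run performs at most $N(t):=D_0/(\kappa\mu t\,h(\mu t))$ steps $(n,k)$ with $\|b_n\|\ge t$. In particular, every inner iteration terminates, and $n_\delta<\infty$ if $\delta>0$.*

*Proof.* Suppose $x_n\in B$. For $z\in S$, (8) and (5) give

$$\|A_n(z-x_n)-b_n\|\le\Big(\eta+\frac{1+\eta}{\tau}\Big)\|b_n\|\le(c_0-\kappa)R_{n,k},$$

so (9) implies (10). By induction over the steps, $\Delta(x^\star,x_{n,k})\le D_0<\varphi(\rho/2)$, and (3) keeps every iterate in $K$. A step with $\|b_n\|\ge t$ has $R_{n,k}\ge\mu t$, so it lowers the nonnegative quantity $\Delta(x^\star,\cdot)$ by at least $\kappa\mu t\,h(\mu t)$. This gives the bound $N(t)$. For termination, take $t=\|b_n\|$ and $t=\tau\delta$, respectively. ∎

**Assumption 4.** There is $c_1\ge0$ such that every step has the form

$$\xi_{n,k+1}=\xi_{n,k}-\lambda_{n,k}\big(A_n^*J_r(v_{n,k})+\alpha_{n,k}\gamma_{n,k}\big),$$

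where $\alpha_{n,k}\ge0$, $\gamma_{n,k}\in X^*$ and $\alpha_{n,k}\|\gamma_{n,k}\|\le c_1\|v_{n,k}\|^{r-1}R_{n,k}$.

**Lemma 4.2.** *Let Assumptions 1–4 hold and put $C:=(6/\mu+2\rho c_1)/\kappa$. Let $l\le m$ be outer indices of a run, and let $z\in S$. If $x\in B$ satisfies $\|F(x)-y^\delta\|\le\|b_n\|$ for $l\le n<m$, then*

$$|\langle\xi_m-\xi_l,x-z\rangle|\le C(D_l-D_m).$$

*Proof.* Let $l\le n<m$ and $k<k_n$. We also have $\|F(z)-y^\delta\|\le\delta\le\|b_n\|$. Applying (8) to $x$ and to $z$ gives $\|A_n(x-z)\|\le6\|b_n\|\le6R_{n,k}/\mu$. Since $\|x-z\|\le2\rho$, Assumption 4 yields

$$|\langle\xi_{n,k+1}-\xi_{n,k},x-z\rangle|\le(6/\mu+2\rho c_1)\,w_{n,k}R_{n,k}.$$

Sum over $n$ and $k$, and use (10) for $x^\star$. ∎

We now label iterates by residual level. For $t\in(0,\infty]$ let

$$m(t):=\min\big\{n\;\big|\;\|b_n\|\le\max\{t,\tau\delta\}\big\}.$$

This index exists by Theorem 4.1, and $m(\infty)=0$. We write $x(t)$, $\xi(t)$, $D(t)$ for $x_{m(t)}$, $\xi_{m(t)}$, $D_{m(t)}$. The iterate $x(s)$ has a smaller residual than all earlier outer iterates, so Lemma 4.2 gives

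$$|\langle\xi(s)-\xi(t),x(s)-z\rangle|\le C\big(D(t)-D(s)\big)\qquad\text{for }0<s\le t\le\infty,\ z\in S. \tag{11}$$

In a sequence of runs, a superscript $j$ marks the quantities of the $j$-th run. The next statement is the core of the proof.

**Proposition 4.3.** *Let Assumptions 1–4 hold. Consider runs with noise levels $0\le\delta_j\to0$ such that*

$$\{\xi^j(t)\mid j\in\mathbb N\}\ \text{ is relatively compact in }X^*\text{ for every }t>0. \tag{C}$$

*Then there are $z\in S\cap\operatorname{Dom}(f)$, indices $j_1<j_2<\cdots$ and levels $s_i\to0$ with $\Delta(z,x^{j_i}(s_i))\to0$.*

*Proof.* Put

$$a(t):=\limsup_{j\to\infty}D^j(t)\in[0,D_0],\qquad a:=\inf_{t>0}a(t).$$

Let $s_i:=1/i$. Since $a(s_i)\ge a$, we can choose $j_1<j_2<\cdots$ with $D^{j_i}(s_i)>a-s_i$. Write $u_i:=x^{j_i}(s_i)$ and $\zeta_i:=\xi^{j_i}(s_i)$. After passing to a subsequence, $u_i\rightharpoonup z\in K$.

Since $F(u_i)\to y$, (7) gives $F'(x^\star)(u_i-x^\star)\to0$. Hence $F'(x^\star)(z-x^\star)=0$, and $z\in S$ by (7) again. The subgradient inequality and (11) with $t=\infty$ give

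$$f(u_i)\le f(x^\star)+\langle\zeta_i,u_i-x^\star\rangle\le f(x^\star)+\rho\|\xi_0\|+CD_0 ,$$

so $f(z)\le\liminf_i f(u_i)<\infty$.

Now fix $t>0$. As soon as $s_i\le t$, (11) yields

$$\begin{aligned}\Delta(z,u_i)&=f(z)-f(u_i)+\langle\zeta_i,u_i-z\rangle\\ &\le\big[f(z)-f(u_i)\big]+\langle\xi^{j_i}(t),u_i-z\rangle+C\big[D^{j_i}(t)-a+s_i\big].\end{aligned}$$

The first term has upper limit at most zero. The second tends to zero by (C) and weak convergence. Therefore

$$\limsup_{i\to\infty}\Delta(z,u_i)\le C\big(a(t)-a\big),$$

and the infimum of the right-hand side over $t>0$ is zero. ∎

### 4.1. Convergence without noise

**Theorem 4.4 (Exact data).** *Under Assumptions 1–4, an exact run either stops at a point of $S$, or there is $z\in S$ with $\Delta(z,x_n)\to0$ and $\|z-x_n\|\to0$.*

*Proof.* If the run stops, its last residual is zero. Otherwise no $b_n$ vanishes, so $m(s)\to\infty$ as $s\to0$. Apply Proposition 4.3 to infinitely many copies of the run, for which (C) is trivial. We obtain $z\in S\cap\operatorname{Dom}(f)$ with $\liminf_n\Delta(z,x_n)=0$. By (4),

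$$\Delta(z,x_n)=D_n+f(z)-f(x^\star)-\langle\xi_n,z-x^\star\rangle .$$

The monotone sequence $(D_n)$ converges, and by Lemma 4.2 so does $(\langle\xi_n,z-x^\star\rangle)$. Thus $\Delta(z,x_n)$ has a limit, which must be zero. Norm convergence follows from (3). ∎

### 4.2. Regularization property

Fix runs with noise levels $0<\delta_j\to0$, and denote their outputs by $\bar x^j:=x^j_{n_{\delta_j}}$. We use the stability assumption of [10] in the following form. As there, the tolerances $\mu_n$ are common to the noisy and exact runs.

**Assumption 5.** Suppose that, along a subsequence, all runs perform step $(n,k)$ and $\xi^j_{n,l}\to\xi_{n,l}$ for $l=0,\dots,k$. Suppose that the limits are iterates of an exact run which satisfies (5) at $(n,k)$. Then the exact run can perform this step so that $\xi^j_{n,k+1}\to\xi_{n,k+1}$ along a further subsequence.

**Lemma 4.5.** *Assumptions 1–5 imply (C).*

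*Proof.* Fix $t>0$ and any subsequence of the runs. At most $N(t)$ steps precede $\xi^j(t)$. We may therefore assume that $m=m^j(t)$ and the inner lengths $k_0,\dots,k_{m-1}$ do not depend on $j$.

Starting from the common $\xi_0$, follow these finitely many steps with an exact run that has $k_{\max,n}=k_n$. Suppose the dual iterates converge to those of the exact run up to $\xi_{n,k}$, where $n<m$ and $k<k_n$. Continuity of $\nabla f^*$, $F$ and $F'$ gives $\|b_n\|\ge t$ and $R_{n,k}\ge\mu_n\|b_n\|$ in the limit. So Assumption 5 applies and carries the convergence one step further along a subsequence. After the last step, $\xi^j(t)$ converges. ∎

**Theorem 4.6 (Regularization).** *Let Assumptions 1–4 hold, with Assumption 2 for all solutions. Let Assumption 5 hold, or merely (C). Then every subsequence of $(\bar x^j)$ has a further subsequence that converges to a point of $S$, in the Bregman distance and in norm. If $S=\{x^\star\}$, then $\bar x^j\to x^\star$.*

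*Proof.* Apply Proposition 4.3 to the given subsequence. By (10), $\Delta(z,\cdot)$ does not increase along a run. Hence

$$\varphi(\|z-\bar x^{j_i}\|)\le\Delta(z,\bar x^{j_i})\le\Delta(z,x^{j_i}(s_i))\to0 .$$

If $S=\{x^\star\}$, all these limits coincide, so the whole sequence converges. ∎

In particular, $(\bar x^j)$ splits into subsequences that converge to solutions, as stated in [10, Cor. 4.11]. To see this, repeatedly remove the first remaining term together with a convergent subsequence, leaving infinitely many terms each time.

It remains to identify the limit. By (7), $S=B\cap(x^\star+\mathcal N(F'(x^\star)))$. Together with (3), this shows that $\{z\in S\mid\Delta(z,x_0)\le D_0\}$ is a nonempty closed convex subset of $B_{\rho/2}(x_0)$. The strictly convex, weakly lower semicontinuous functional $\Delta(\cdot,x_0)$ therefore has a unique minimizer $x^\dagger$ on $S$. This is the *$x_0$-minimum distance solution* of [10]. As in [7], we do not need it to be an interior point of $\operatorname{Dom}(f)$.

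**Corollary 4.7.** *Let Assumptions 1–4 hold with $c_1=0$, and let $\mathcal N(F'(x^\dagger))\subseteq\mathcal N(F'(x))$ for all $x\in B$. Then every exact run stops at $x^\dagger$ or converges to it. If Assumption 5 or (C) holds, then $\bar x^j\to x^\dagger$.*

*Proof.* Let $z\in S\cap\operatorname{Dom}(f)$. By (7), $F'(x^\dagger)(z-x^\dagger)=0$, so $A_n(z-x^\dagger)=0$ for all $n$. Since $c_1=0$, Assumption 4 gives $\langle\xi_n-\xi_0,z-x^\dagger\rangle=0$. By (4), in every run,

$$\Delta(z,x_n)-\Delta(x^\dagger,x_n)=\Delta(z,x_0)-\Delta(x^\dagger,x_0)\ge0 .$$

This applies to $x^\star$ as well. So $\Delta(z,x_n)$ differs from $D_n$ by a constant and is non-increasing, which is all that the proof of Theorem 4.6 needs from the other solutions. Moreover $\Delta(x^\dagger,x_n)\le\Delta(z,x_n)$. By (3), every final iterate or limit $z$ in Theorem 4.4, and every limit $z$ in Theorem 4.6, thus equals $x^\dagger$. ∎

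## 5. Verification of the assumptions for some inner iterations

Assumptions 2–4 are checked for concrete methods in [10, Sect. 5]. We add two comments on the hypotheses of Theorem 4.6.

### 5.1. Descent for all solutions

For the gradient, iterated-Tikhonov and range-relaxed methods, the derivations of (9) in [10, Sects. 5.1–5.3] apply unchanged to every $z\in S\cap\operatorname{Dom}(f)$.

For the mixed methods of [10, Sect. 5.4], the parameters depend on a bound involving $x^\star$. This bound serves only to obtain

$$\alpha_{n,k}\langle\gamma_{n,k},z-x_{n,k}\rangle\le(1-c_2)R_{n,k}^r$$

for $z=x^\star$, with a constant $c_2\in(0,1)$. These methods satisfy $\alpha_{n,k}\|\gamma_{n,k}\|\le c_1R_{n,k}^r$. So the same inequality, and with it (9), holds for every $z\in S\cap\operatorname{Dom}(f)$ with $\|z-x_{n,k}\|<\varepsilon:=(1-c_2)/c_1$.

This local form suffices for Theorem 4.6. Once $\Delta(z,\cdot)<\varphi(\varepsilon)$, (3) and (10) show inductively that $\Delta(z,\cdot)$ does not increase for the rest of the run.

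### 5.2. Compactness

Condition (C) does not mention exact runs, and it can often be checked directly.

**Proposition 5.1.** *Let Assumptions 1–4 hold with $c_1=0$. Then (C) holds for every sequence of runs with $\delta_j\to0$ in each of the following cases:*

1. *$F'(x)$ is compact for every $x\in B$;*
2. *$J_r$ is continuous and $v_{n,k}=A_n(x_{n,k}-x_n)-b_n$, as in gradient methods.*

*Proof.* As in Lemma 4.5, fix $t$ and reduce to a common finite list of steps. Suppose the dual iterates converge up to $\xi^j_{n,k}$. Then $A_n^j$ converges in operator norm to $A=F'(x)$ for some $x\in K$. The next increment is $-w^j_{n,k}(A_n^j)^*g_j$, where $g_j:=J_r(v^j_{n,k})/\|v^j_{n,k}\|^{r-1}$ has norm one and $w^j_{n,k}\le D_0/(\kappa\mu t)$ by (10).

In the first case, $A^*$ is compact by Schauder's theorem. In the second, $v^j_{n,k}$ converges to a vector of norm at least $\mu t$, so $(g_j)$ converges. In both cases the increments have a convergent subsequence, and induction completes the proof. ∎

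## Appendix A. On the reading of the hypotheses

**Example A.1.** *Theorem 4.6 fails if Assumption 2 is imposed for $x^\star$ alone.*

Let $X=\mathbb R\times\ell^2$ with its Hilbert norm, and let $e_0,e_1,\dots$ be the standard basis of $\ell^2$. Take $Y=\mathbb R$ and

$$F(p,q)=p,\qquad y=y^{\delta_j}=0,\qquad f=\tfrac12\|\cdot\|^2,\qquad x_0=(1,0),\qquad x^\star=0 .$$

Assumption 1 holds with $\eta=0$ and $\rho=3$, and so do the conditions of [10] that we omitted. Choose $r=2$, $k_{\max,n}=1$ and $v_{n,0}=p_n$, where $x_n=(p_n,q_n)$. A step with step size $\lambda\ge1/2$ satisfies Assumptions 2–4 with $c_0=1/64$, $h(t)=t/2$ and $c_1=1$, provided that

$$p_{n+1}=(1-\lambda)p_n,\qquad\|q_{n+1}-q_n\|\le\lambda p_n^2,\qquad D_n-D_{n+1}\ge\lambda p_n^2/64 . \tag{12}$$

Set $\tau=128$, $\mu=2/3$, $\mu_n=3/4$ and $\delta_j=2^{-j-8}$.

The exact run uses $\lambda=1/2$ and has $x_n=(2^{-n},e_0/2)$ for $n\ge1$. It satisfies (12). Run $j\ge1$ copies it up to $x_j$ and then makes $4^j$ steps with $\lambda=2$. These steps keep $|p|=2^{-j}$ and move $q$ in equal increments from $e_0/2$ to

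$$\bar q_j:=e_0/4+e_j/8 .$$

Each increment has norm $4^{-j}\sqrt5/8$ and lowers $\frac12\|q\|^2$ by at least $4^{-j}\langle\bar q_j,e_0/2-\bar q_j\rangle=\frac3{64}4^{-j}$. So (12) holds. A final step with $\lambda=1$ and $q$ unchanged also satisfies (12), and the run stops at $(0,\bar q_j)$.

Assumption 5 holds, because step $(n,0)$ of run $j$ agrees with that of the exact run for $j>n$. But the outputs have mutual distance $\sqrt2/8$, so no subsequence converges in norm.

**Remark A.2.** We took $c_1$ and $h$ to be independent of the run, as they are for all methods in [10, Sect. 5]. Theorem 4.4 concerns a single run and does not need this convention. If $c_1$ and $h$ are allowed to vary, Theorem 4.6 and Corollary 4.7 remain true under Assumption 5, by the customary diagonal argument.

Indeed, start from any subsequence and continue the induction of Lemma 4.5 without a prescribed end. After each step, pass to a subsequence whose runs all stay in the inner iteration or all leave it, and let the exact run do the same. As long as the limit $b_n$ is nonzero, all but finitely many of the noisy runs enter the $n$-th inner iteration. The inner iterations of the exact run are finite by Theorem 4.1. A diagonal sequence therefore gives a complete exact run with $\xi^j_n\to\xi_n$ for each of its outer indices $n$.

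Let $z$ be the last iterate of this run, or its limit from Theorem 4.4. Since $\Delta_\xi(z,x)=f(z)+f^*(\xi)-\langle\xi,z\rangle$ is continuous in $\xi$, monotonicity along the noisy runs yields

$$\limsup_j\Delta(z,\bar x^j)\le\inf_n\Delta(z,x_n)=0 .$$

## References

[1] C. Clason and V. H. Nhu, *Bouligand–Landweber iteration for a non-smooth ill-posed problem*, Numer. Math., 142 (2019), pp. 789–832; arXiv:1803.02290.

[2] H. W. Engl, M. Hanke, and A. Neubauer, *Regularization of Inverse Problems*, Kluwer, Dordrecht, 1996.

[3] J. Gao, X. Lu, and L. Tian, *Anderson-accelerated Landweber iteration with regularization guarantees for nonlinear ill-posed problems*, arXiv:2611.33677, 2026.

[4] M. Hanke, *A regularizing Levenberg–Marquardt scheme, with applications to inverse groundwater filtration problems*, Inverse Problems, 13 (1997), pp. 79–95.

[5] M. Hanke, A. Neubauer, and O. Scherzer, *A convergence analysis of the Landweber iteration for nonlinear ill-posed problems*, Numer. Math., 72 (1995), pp. 21–37.

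[6] Q. Jin, *Inexact Newton–Landweber iteration in Banach spaces with nonsmooth convex penalty terms*, SIAM J. Numer. Anal., 53 (2015), pp. 2389–2413.

[7] Q. Jin and W. Wang, *Landweber iteration of Kaczmarz type with general non-smooth convex penalty functionals*, Inverse Problems, 29 (2013), 085011; arXiv:1307.4311.

[8] A. Lechleiter and A. Rieder, *Towards a general convergence theory for inexact Newton regularizations*, Numer. Math., 114 (2010), pp. 521–548.

[9] F. Margotti and E. Hafemann, *Range-relaxed strategy applied to the Levenberg–Marquardt method with uniformly convex penalization term in Banach spaces*, Inverse Problems, 38 (2022), 095001.

[10] F. Margotti, M. Pauleti, and A. Rieder, *Inexact Newton regularizations with uniformly convex stability terms: a unified convergence analysis*, CRC 1173 Preprint 2023/12, Karlsruhe Institute of Technology, 2023.

[11] R. Real and Q. Jin, *A revisit on Landweber iteration*, Inverse Problems, 36 (2020), 075011.

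[12] A. Rieder, *On the regularization of nonlinear ill-posed problems via inexact Newton iterations*, Inverse Problems, 15 (1999), pp. 309–327.

[13] C. Zălinescu, *Convex Analysis in General Vector Spaces*, World Scientific, River Edge, NJ, 2002.
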